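# Lossless OrderSPNs for Bayesian Structure Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** OrderSPNs are probabilistic circuits that represent a posterior over directed acyclic graphs (DAGs) by recursively splitting a topological order. We ask how large such a circuit must be to lose none of the DAGs allowed by given candidate parent sets, and we answer this up to a quasi-polynomial for every choice of these sets. Let $\lambda$ be the largest number of variables that can be made causes or effects of one common variable in every combination. On $d$ variables, covering all allowed DAGs requires size $2^\lambda$ and is possible in size $d^{O(\lambda\log d)}$. The latter exponent is optimal up to a constant factor. Size $d^{O(\lambda^2\log d)}$ suffices to represent any modular posterior exactly, without the usual order bias. Treewidth does not govern the size: with treewidth two and at most two candidate parents per variable, even a coarse approximation can require exponential size.

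## 1 Introduction

Bayesian structure learning describes uncertainty about a causal graph by a posterior distribution over DAGs. This distribution is too large to store, so queries are answered from a compressed representation. A DAG to which the representation gives probability zero is lost for good, however strongly later evidence points to it.

Wang, Wicker and Kwiatkowska (2022) introduced OrderSPNs to reduce this loss. They limit each variable to a set of candidate parents and arrange many topological orders in a sum-product network (SPN). They prove that the network can hold exponentially many orders relative to its size, and they find experimentally that it supports more conditional queries than a sample of DAGs does.

Counting orders, however, says little about which graphs are covered. If the candidate edges contain no cycle, one order covers everything. In other cases many orders may cover the same few graphs. This leads to our question: *for which candidate parent sets can a small OrderSPN lose nothing at all?*

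The answer is given by a VC-type quantity $\lambda$, which we call the *cause–effect dimension*. It depends on the candidate sets alone. We prove the following.

- **Coverage.** The smallest OrderSPN covering every allowed DAG has size between $2^\lambda$ and $d^{O(\lambda\log d)}$. If the optimum is $M$, our construction has size $M^{O(\log d)}$.
- **Exactness.** Every modular posterior is exactly the graph distribution of an OrderSPN of size $d^{O(\lambda^2\log d)}$. Getting every probability right therefore costs only quasi-polynomially more than making every probability nonzero.
- **Tightness.** Some candidate sets require size $d^{\Omega(\lambda\log d)}$, even for approximation in total variation. There are also posteriors with ordinary SPNs of linear size that OrderSPNs can approximate only in exponential size.

## 2 Related Work

Order-based Bayesian inference is due to Friedman and Koller (2003). The subset recursion of Koivisto and Sood (2004) gives an OrderSPN of size $O(d2^d)$ containing all orders, and Parviainen and Koivisto (2013) cover all orders by families of partial orders. Exact samplers without order bias take exponential time (Talvitie et al., 2019; Harviainen and Koivisto, 2024).

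Restrictions on the candidate edges have mainly been studied for finding one optimal DAG. Perrier et al. (2008) reduce the exponential base for bounded degree, and Fan et al. (2014) treat the strong components of the candidate digraph separately, as we do. Polynomial algorithms are known when the underlying undirected graph has bounded treewidth (Ordyniak and Szeider, 2010; see also Ganian and Korchemna, 2021). Our parameter is incomparable with treewidth.

Martens and Medabalimi (2014) prove size lower bounds for SPNs, and Amarilli et al. (2020) characterize circuit size for certain Boolean formulas by treewidth. We know of no earlier characterization of OrderSPN size in terms of the candidate sets.

Our dimension is the VC dimension of a *partial* concept class. Alon et al. (2021) show that such classes can be completed to $d^{O(\lambda\log d)}$ total concepts. Our coverage bound has the same form but does not follow from theirs, because our sets must be closed under taking parents and must nest into orders.

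Several ideas in the proofs are borrowed. We use Pajor's (1985) proof of the Sauer–Shelah lemma. Measuring complexity by the number of minimal cuts comes from network reliability (Provan and Ball, 1984), and such cuts can be listed efficiently (Provan and Shier, 1996). Lemma 5 is a directed relative of the treewidth bound for $K_{2,k}$-minor-free graphs (Bodlaender et al., 1997). The ranking derived from it corresponds to cycle rank (Eggan, 1963). The three-subtree argument in Appendix D goes back to Parsons (1978). The only external theorem that our size bounds invoke is Menger's.

## 3 Background

### 3.1 Bayesian Structure Learning

**Candidate parents.** Let $V=\{1,\dots,d\}$. Each variable $i$ has a candidate set $C_i\subseteq V\setminus\{i\}$. The *candidate digraph* $H$ has an arc $j\to i$ whenever $j\in C_i$. Let $\mathcal G$ be the set of DAGs $G$ on $V$ whose parent sets satisfy $G_i\subseteq C_i$. We assume that $H$ has a cycle, since otherwise one order suffices.

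Paths are directed and may have length zero. We write $H[U]$ for an induced subgraph, and $U+v$ and $U-v$ for adding and removing a vertex. A set $U$ is *strong* if $H[U]$ is strongly connected. A set is *ancestral* in $G$ if it contains the parents of its members. A vertex is not counted as its own ancestor or descendant.

**Posteriors.** Nonnegative local scores $w_i$ define the *modular* posterior
$$\pi(G)\propto\prod_i w_i(G_i),\qquad G\in\mathcal G,$$
whose normalizing constant we assume is nonzero. The scores are *positive* if $w_i$ is positive on every subset of $C_i$. Order-based methods usually target the biased distribution $\pi_{\rm ord}(G)\propto e(G)\,\pi(G)$ instead, where $e(G)$ counts the topological orders of $G$.

### 3.2 OrderSPNs

An OrderSPN (Wang et al., 2022, Definition 1) is an SPN over orders and graphs. Its sum nodes and leaves are labelled by pairs $(S_1,S_2)$ of disjoint subsets of $V$, as follows.

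- The root is labelled $(\emptyset,V)$.
- A sum node labelled $(S_1,S_2)$ is a mixture of product nodes. Each of these splits $S_2$ into nonempty parts $S_{21},S_{22}$ and has two children, labelled $(S_1,S_{21})$ and $(S_1\cup S_{21},S_{22})$.
- A leaf is labelled $(S_1,\{i\})$ and holds a distribution on parent sets $G_i\subseteq S_1$.

The *size* is the number of edges, which is at least the number of leaves. We write $q(G)$ for the marginal distribution on graphs. Nodes may be shared, as in any SPN. Our lower bounds allow sharing, and we say when a construction is a tree. *Regular* OrderSPNs are trees that use distinct balanced splits at each sum node, with the same number of splits throughout each layer.

An OrderSPN *covers* $H$ if $q(G)>0$ for all $G\in\mathcal G$. For positive scores, this is equivalent to $\mathrm{KL}(\pi\,\|\,q)<\infty$. It also means that $q$ can be conditioned on every combination of present and absent edges that $\pi$ allows.

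## 4 The Size of Lossless OrderSPNs

### 4.1 Cause–Effect Dimension

The label of a leaf for $z$ records exactly which variables precede $z$. Two DAGs therefore need different leaves if some variable is a cause of $z$ in one and an effect of $z$ in the other.

**Definition 1.** A set $X\subseteq V-z$ is *shattered at $z$* if, for every $Y\subseteq X$, some $G\in\mathcal G$ makes all of $Y$ ancestors of $z$ and all of $X\setminus Y$ descendants of $z$. The *cause–effect dimension* $\lambda$ is the largest size of a set shattered at some vertex.

Since $H$ has a cycle, $\lambda\ge1$. We also use a finer count.

**Definition 2.** Let $z\in K\subseteq U\subseteq V$, and let $\partial K$ be the set of vertices of $U\setminus K$ that have an in-neighbour in $K$. Then $K$ is a *$z$-cone of $U$* if

1. every vertex of $K$ is reachable from $z$ in $H[K]$, and
2. every vertex of $\partial K$ has a path to $z$ in $H[(U\setminus K)+z]$.

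Let $N$ be the maximum over $z$ of the number of $z$-cones of $V$.

If $z$ is split into a source and a sink, its cones are the source sides of the inclusion-minimal arc cuts between the two.

**Proposition 1.** *We have $2^\lambda\le N\le d^\lambda$. Every OrderSPN that covers $H$ has at least $\max(d,N)$ leaves.*

The proof is in Appendix A.

### 4.2 Coverage

Proposition 1 considers one variable at a time. A cover must do much more, because its labels have to fit together into a whole topological order for each DAG. Our main result is that the single-variable obstruction nevertheless determines the size.

**Proposition 2.** *Every $H$ is covered by a tree-shaped OrderSPN of size at most*
$$3d\,(d^5N^4)^{\log_2 d}=d^{O(\lambda\log d)},$$
*which can be built in time polynomial in this bound. If $d$ is a power of two, $H$ is also covered by a regular OrderSPN of size $d^{O(\lambda\log^2 d)}$.*

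The proof, in Appendix B, shows that for any DAG, four cones and one vertex describe a split that halves the largest strong component.

Together, the two propositions give a test for a size budget $M\ge d$. List the cones of each vertex, stopping after $M+1$. If some vertex has more than $M$ cones, no cover of size $M$ exists. Otherwise Proposition 2 builds a cover of size $M^{O(\log d)}$.

### 4.3 Exact Representation

A cover may contain several orders for one DAG, which distorts the probabilities. We can instead select one order per DAG and have the circuit verify the selection.

**Proposition 3.** *Let $D=(2\lambda+2)\lfloor\log_2 d\rfloor$. For every modular posterior $\pi$ on $\mathcal G$, there is an OrderSPN with $q=\pi$ and size at most*
$$3d^2N^{4D}=d^{O(\lambda^2\log d)}.$$
*Each DAG in its support arises from exactly one choice of children at the sum nodes reached. If each variable has at most $\Phi$ parent sets of nonzero score, given as a list, the construction takes $\Phi\,d^{O(\lambda^2\log d)}$ operations. A tree-shaped OrderSPN with $q=\pi$ exists in size $d^{O(\lambda^2\log^2d)}$.*

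The proof is in Appendix C. These circuits are not regular: a sum node may repeat a split, and each leaf holds a local score restricted to a subfamily of parent sets. The query algorithms of Wang et al. (2022), applied with these leaf tables, now give edge probabilities, samples and most probable DAGs under $\pi$ itself.

Bounded dimension does not imply bounded treewidth. Take $C_i=\{1,\dots,i-1,i+1\}\cap V$, so that the underlying undirected graph is complete. A path can lower the index only in unit steps. Hence if $x<y<z$ and $x$ is a descendant of $z$, so is $y$. If $z<x<y$ and $y$ is an ancestor of $z$, so is $x$. A shattered set thus has at most one vertex on each side of $z$, and $\lambda\le2$.

| Requirement | Every $H$ needs | Every $H$ admits | Some $H$ need |
|---|---|---|---|
| Cover $H$ | $2^\lambda$ | $d^{O(\lambda\log d)}$ | $d^{\Omega(\lambda\log d)}$ |
| $q=\pi$, for any positive scores | $2^\lambda$ | $d^{O(\lambda^2\log d)}$ | $d^{\Omega(\lambda\log d)}$ |

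*Table 1. Sizes of lossless OrderSPNs. The last column follows from Proposition 4.*

## 5 Limits of Approximation

We now bound the posterior mass $\pi(\operatorname{supp}q)$ that a small circuit can cover. The total variation distance between $\pi$ and $q$ is at least $1-\pi(\operatorname{supp}q)$, so the bounds hold however the circuit is learned. Both proofs are in Appendix D.

### 5.1 Optimality of the Exponent

**Proposition 4.** *For all integers $h\ge1$ and $1\le k\le3^h$, there is a candidate digraph with $d\le3^{3h+1}$, underlying treewidth two and $k\le\lambda\le4k+4$, together with a modular posterior $\pi$, such that every OrderSPN with $M$ leaves satisfies*
$$\pi(\operatorname{supp}q)\le M\,(2/3^h)^{kh}.$$

Covering half of the mass thus needs $M=2^{\Omega(kh^2)}=d^{\Omega(\lambda\log d)}$ as $h\to\infty$. The exponent in Proposition 2 is therefore optimal for $\lambda$ ranging from a constant to order $d^{1/3}$. In particular, bounded dimension does not guarantee polynomial size.

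### 5.2 Separation from Ordinary SPNs

**Proposition 5.** *For $d=3k$, there is a candidate digraph with $|C_i|\le2$ and underlying treewidth two, and a modular posterior $\pi$ that an ordinary SPN of size $O(d)$ represents exactly, such that every OrderSPN with $M$ leaves satisfies*
$$\pi(\operatorname{supp}q)\le M(2/3)^k,\qquad \pi_{\rm ord}(\operatorname{supp}q)\le Me^{-k/12}.$$

This posterior consists of $k$ independent three-way choices. An OrderSPN cannot exploit their independence, because they all constrain the label of a single leaf.

## 6 Conclusion

The cause–effect dimension determines, up to a quasi-polynomial, how large an OrderSPN must be to cover a hypothesis space or to represent a positive posterior on it exactly. Either is possible in size quasi-polynomial in $d$ if and only if $\lambda$ is polylogarithmic in $d$.

For coverage, the worst-case size is $d^{\Theta(\lambda\log d)}$ in the range of Proposition 4. For exact representation, we have not closed the gap between $\lambda$ and $\lambda^2$ in the exponent. We also do not know whether regular OrderSPNs need their extra logarithmic factor. Finally, the characterization concerns lossless circuits, and a concentrated posterior may have a much smaller approximation.

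# Appendix

## A Leaves and Cones

For an order $\sigma$, let $\sigma^{<i}$ be the set of variables preceding $i$.

**Lemma 1.** *If $q(G)>0$, then $G$ has a topological order $\sigma$ such that $(\sigma^{<i},\{i\})$ labels a leaf for every $i$.*

*Proof.* Expand $q$ as a mixture over the subcircuits that keep one child of each sum node reached and both children of each product node reached. One of these gives $G$ positive probability. List its leaves from left to right to obtain $\sigma$. By induction from the root, at each node labelled $(S_1,S_2)$ the set $S_2$ is an interval of $\sigma$ preceded by exactly $S_1$. The leaf for $i$ is therefore labelled $(\sigma^{<i},\{i\})$, and it forces $G_i\subseteq\sigma^{<i}$. ∎

Call $A\subseteq U$ *anchored at* $r\in U$ if every vertex of $A$ has a path to $r$ in $H[A+r]$. The vertex $r$ may or may not belong to $A$. We often use the following fact.

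> **(F)** If $A$ is anchored at $z\notin A$, then the set $K$ reachable from $z$ in $H[U\setminus A]$ is a $z$-cone of $U$.

It holds because $\partial K\subseteq A\subseteq U\setminus K$.

For $G\in\mathcal G$, apply (F) to the set of ancestors of $z$ in $G[U]$, and call the resulting cone $K_U(G,z)$. It contains every descendant of $z$ in $G[U]$ and no ancestor.

Conversely, every $z$-cone $K$ of $U$ has a *witness* $G^K\in\mathcal G$ in which all of $K-z$ are descendants of $z$ and all of $\partial K$ are ancestors. To build it, take an out-tree from $z$ spanning $K$, and an in-tree to $z$ spanning the vertices that reach $z$ in $H[(U\setminus K)+z]$. The trees share only $z$, so their union is acyclic.

**Lemma 2.** *Let $\mathcal F$ be a family of at least two $z$-cones of $U$. There is a vertex $v$ such that every $K\in\mathcal F$ has $v\in K$ or $v\in\partial K$, and both cases occur.*

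*Proof.* Let $J$ be the set reachable from $z$ in $H[\bigcap\mathcal F]$. Some member of $\mathcal F$ strictly contains $J$, and so contains a vertex $v\notin J$ with an in-neighbour in $J$. By the definition of $J$, we have $v\notin\bigcap\mathcal F$. Every member contains $J$, so $v$ lies in that member or in its boundary. ∎

**Proof of Proposition 1.** Say that $T\subseteq V$ *fits* a cone $K$ if $K\subseteq T$ and $T\cap\partial K=\emptyset$. By Lemma 2, no set fits two distinct $z$-cones of the same $U$.

Suppose that $q$ covers $H$, and let $K$ be a $z$-cone of $V$. Lemma 1 applied to $G^K$ gives a leaf $(S,\{z\})$ such that $V\setminus S$ fits $K$. Hence there are at least $N$ leaves. There are also at least $d$, since each variable needs one.

If $X$ is shattered at $z$, the cones $K_V(G,z)$ meet $X$ in all of its subsets. Thus $N\ge2^\lambda$.

For the upper bound, say that a family $\mathcal F$ of $z$-cones of $V$ *splits* $X$ if, for each $Y\subseteq X$, some $K\in\mathcal F$ has $Y\subseteq\partial K$ and $X\setminus Y\subseteq K$. We show by induction that $\mathcal F$ splits at least $|\mathcal F|$ sets.

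A single cone splits $\emptyset$. For a larger family, the vertex $v$ of Lemma 2 divides $\mathcal F$ into two nonempty subfamilies, neither of which splits a set containing $v$. A set split by either subfamily is split by $\mathcal F$. If both split $X$, then $\mathcal F$ also splits $X+v$. So $\mathcal F$ splits at least as many sets as the two subfamilies together, which completes the induction.

The witnesses show that every split set is shattered at $z$. Therefore $N\le\sum_{j\le\lambda}\binom{d-1}{j}\le d^\lambda$. ∎

We record two further facts for later use.

**Cones of subsets.** Every $U\ni z$ has at most $N$ $z$-cones. Indeed, $K_V(G^K,z)$ fits $K$, so the map $K\mapsto K_V(G^K,z)$ is injective.

**Listing cones.** Call $(J,Z)$ feasible if $z\in J$, all of $J$ is reachable from $z$ in $H[J]$, $Z\subseteq\partial J$, and all of $Z$ reaches $z$ in $H[(U\setminus J)+z]$. By (F), every feasible pair extends to a cone containing $J$ and avoiding $Z$.

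Start from $(\{z\},\emptyset)$. If $Z=\partial J$, output $J$. Otherwise choose $v\in\partial J\setminus Z$ and recurse on those of $(J+v,Z)$ and $(J,Z+v)$ that are feasible. Each cone is output once, there are no dead ends, and the depth is at most $d$. The time per cone is therefore polynomial in $d$.

## B Construction of Covering OrderSPNs

An ordered partition, possibly with empty parts, is *consistent* with $G$ if no arc of $G$ goes from a later part to an earlier one. In B.1 and B.2, $U$ is a strong set with $n\ge2$ vertices, and all paths and DAGs lie in $H[U]$.

### B.1 Locating a Component with Two Cones

**Lemma 3.** *There is a family $\mathcal T$ of at most $(nN)^2$ ordered partitions $(L,W,R)$ of $U$ with the following property. Let $A$ be ancestral in a DAG $G$ and anchored at some vertex, and let $W$ be a strong component of $H[U\setminus A]$. Then some member of $\mathcal T$ with middle part $W$ is consistent with $G$.*

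*Proof.* Let $A$ be anchored at $r$. Define:

- $F$, the set reachable from $W$ in $H[U\setminus A]$;
- $L$, the vertices outside $F$ that have a path to $W$ whose only vertex in $F$ is its last;
- $R=U\setminus(L\cup W)$;
- $Q$, the vertices of $F\setminus W$ that have a path to $L$ lying in $F\setminus W$ except for its last vertex.

No arc of $H$ goes from $F\setminus W$ to $W$, since $W$ is a strong component of $H[U\setminus A]$. Also, a vertex outside $F$ with an arc into $L\cup W$ belongs to $L$. Consequently,

$$\text{every arc of $H$ from $R$ to $L\cup W$ goes from $Q$ to $L$.}\tag{1}$$

*Consistency.* An arc of $H$ that leaves $F$ enters $A$ from outside, so it is not an arc of $G$. Arcs from $W$ to $L$ leave $F$, and by (1) so do arcs from $R$ to $L\cup W$. Thus $(L,W,R)$ is consistent with $G$.

*Reconstruction.* The triple is determined by any $z\in W$ together with any set $K$ satisfying
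$$W\cup Q\subseteq K\subseteq F.\tag{2}$$
First, $W$ is the strong component of $z$ in $H[K]$. Second, $L$ consists of the vertices outside $K$ that have a path to $W$ whose only vertex in $K$ is its last. Vertices of $L$ qualify because $K\subseteq F$. Vertices of $R$ do not, because by (1) their paths to $W$ meet $Q$.

Let $\mathcal T$ consist of the triples obtained by this rule from $z$ and $K=K_1\cup K_2$, over all $y,z\in U$, all $y$-cones $K_1$ and all $z$-cones $K_2$. Then $|\mathcal T|\le(nN)^2$. It remains to satisfy (2) with such a union and with $z\in W$.

*Case 1: $r\in L\cup W$.* Take a path $P$ from $r$ to some $z\in W$ whose only vertex in $F$ is $z$. The set $(A\cup P)-z$ is anchored at $z$, contains $A$ and avoids $F$. By (F), the set $F$ is itself a $z$-cone, and we take $K_1=K_2=F$.

*Case 2: $r\in R$.* Since $U$ is strong, there is a path from $r$ to $W$, and by (1) it meets $Q$. Let $P_1$ be its initial segment up to the first vertex $y\in Q$. By (1), $P_1$ lies in $R$. Let $Q_y$ be the set reachable from $y$ in $H[Q]$.

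The set $(A\cup P_1)-y$ is anchored at $y$, contains $A$ and avoids $Q$. So (F) gives a $y$-cone $K_1$ with $Q_y\subseteq K_1\subseteq F$.

By the definitions of $Q$ and $L$, there is a path $P_2$ that starts at $y$, runs through $Q_y$, then runs through $L$, and ends at some $z\in W$. The set $(A\cup P_1\cup P_2)-z$ is anchored at $z$, contains $A$, avoids $W$, and meets $Q$ only inside $Q_y$. So (F) gives a $z$-cone $K_2$ with $W\subseteq K_2\subseteq F$.

Finally, let $v\in Q\setminus Q_y$. Take a path in $F$ from $W$ to $v$ with only its first vertex in $W$. Its other vertices lie in $Q$. None lies in $Q_y$, since otherwise $v$ would too. Hence $v\in K_2$, and $K_1\cup K_2$ satisfies (2). ∎

### B.2 Balanced Partitions

Call $A\subseteq U$ *blocking* if every strong component of $H[U\setminus A]$ has at most $n/2$ vertices. For each subset of $V$, fix an ordering of its strong components in which all arcs of $H$ between components go forward.

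**Lemma 4.** *There is a family of at most $n^5N^4$ ordered partitions of $U$, each into strong sets of size at most $n/2$, such that every DAG in $H[U]$ is consistent with one of them.*

*Proof.* Fix a DAG $G$. The set $U$ is ancestral, anchored and blocking. Choose an inclusion-minimal set $A$ with these three properties, anchored at $r$, say. It is nonempty, since $\emptyset$ is not blocking. Choose $x\in A$ that has no child in $A$ in the graph $G$, and put
$$A_1=\{v\in A-x: v\text{ has a path to }x\text{ in }H[A]\},$$
$$A_2=\{v\in A-x: v\text{ has a path to }r\text{ in }H[(A-x)+r]\}.$$

A path to $r$ in $H[A+r]$ either meets $x$ or avoids it, so $A_1\cup A_2=A-x$. The two sets are anchored at $x$ and $r$ respectively. Both are ancestral, because a parent of a member lies in $A-x$ and can follow that member's path.

By minimality, neither $A_j$ is blocking. So $H[U\setminus A_j]$ has a strong component $W_j$ with more than $n/2$ vertices. Lemma 3 gives $(L_j,W_j,R_j)\in\mathcal T$ consistent with $G$. Put $I=W_1\cap W_2$ and consider
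$$\bigl(L_1,\ \ W_1\cap L_2,\ \ I\cap\{x\},\ \ I-x,\ \ W_1\cap R_2,\ \ R_1\bigr).\tag{3}$$

This partition refines the middle part of the first triple by the second triple, and then places $x$ first within $I$. The parents of $x$ lie in $A-x$, which avoids $I$. Hence (3) is consistent with $G$.

The part $I-x$ avoids the blocking set $A$, so its strong components have size at most $n/2$. Every other part has at most one vertex or avoids some $W_j$, so it has size at most $n/2$. Replacing each part by its ordered strong components gives a partition of the required kind.

The result is determined by two members of $\mathcal T$ and one vertex. Form it for all of these at most $n(nN)^4$ choices, and keep the partitions whose sets all have size at most $n/2$. ∎

### B.3 Proof of Proposition 2

For a strong set $U$ and a disjoint set $S$, we build a node labelled $(S,U)$. If $U=\{i\}$, it is a leaf with full support on the subsets of $S\cap C_i$.

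Otherwise it is a sum node with positive weights and one child for each partition $(U_1,\dots,U_m)$ of Lemma 4. That child multiplies recursively built nodes labelled $(S\cup U_1\cup\dots\cup U_{j-1},U_j)$ for $j=1,\dots,m$. It does so using binary product nodes separated by single-child sum nodes. At the root, multiply the ordered strong components of $H$ in the same way.

Applying Lemma 4 recursively shows that every $G\in\mathcal G$ has positive probability.

Put $t=d^5N^4$. By induction, a strong set of size $n$ produces at most $n\,t^{\log_2n}$ leaves. The tree has fewer product nodes than leaves, and no more sum nodes than product nodes. Its size is thus at most $3d\,t^{\log_2d}$. The running time follows from the listing procedure in Appendix A.

For the regular version, let $M$ be the number of leaves above, and let $\mathcal S$ be the family of first entries of their labels. By Lemma 1, every $G\in\mathcal G$ has a topological order whose proper prefixes all lie in $\mathcal S$.

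At each sum node $(S_1,S_2)$ of a regular OrderSPN, include every halving with $S_1\cup S_{21}\in\mathcal S$. Add arbitrary further halvings until there are exactly $\min\{M,\binom{|S_2|}{|S_2|/2}\}$. This circuit contains all those orders and has size at most $3dM^{\log_2d}$. ∎

## C Construction of Exact OrderSPNs

### C.1 Small Separators

**Lemma 5.** *Every strong set $U$ with $n\ge2$ vertices has a blocking subset of size at most $2\lambda+2$.*

*Proof.* Put $m=2\lambda+2$ and suppose otherwise. All paths below lie in $H[U]$. For $|X|\le m$, let $W(X)$ be the unique strong component of $H[U\setminus X]$ with more than $n/2$ vertices. Let $F(X)$ be the set reachable from it in $H[U\setminus X]$. If $|Y|\le m$ and $Y$ avoids $W(X)$, then $W(X)\subseteq W(Y)$.

*Step 1: choosing a root.* Let $I(y)$ be the set of vertices that have a path to $W(\{y\})$ avoiding $y$. Choose $r$ minimizing $|I(r)|$. We claim that
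$$r\in I(y)\quad\text{for all }y\ne r.\tag{4}$$
Suppose $r\notin I(y)$. Then $W(\{y\})$ avoids $r$, so it lies in $W(\{r\})$. Every vertex of $I(y)+y$ has a path to $W(\{y\})$ inside $I(y)+y$, and this set avoids $r$. Thus $I(y)+y\subseteq I(r)$, contradicting the choice of $r$.

*Step 2: growing an in-tree.* A *tip* of an in-tree is a vertex with no incoming tree arc. Call $X$ a *frontier* if $1\le|X|\le m$ and there is an in-tree $T$ rooted at $r$ such that

- $T$ contains $X$ and avoids $F(X)$, and
- all but at most one vertex of $X$ are tips of $T$.

The set $\{r\}$ is a frontier. Choose a frontier $X$, with tree $T$, minimizing first $|F(X)|$ and then $|X|$. Write $W=W(X)$ and $F=F(X)$. Every arc leaving $F$ ends in $X$.

We claim that $H[(F\setminus W)\cup X]$ contains $|X|$ vertex-disjoint paths from $\partial W$ to $X$. Otherwise Menger's theorem gives a set $Y$ with $|Y|<|X|$ that meets all such paths. It also gives $|Y|$ disjoint such paths, each containing exactly one vertex of $Y$ and meeting $X$ only at its end.

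Every path from $W$ to $X$ then meets $Y$. In particular $Y\ne\emptyset$. Since $Y$ avoids $W$, the set $F(Y)$ is what $W$ reaches while avoiding $Y$. It therefore avoids $X$ and lies in $F$. The final segments of the disjoint paths, from $Y$ to $X$, also avoid $F(Y)$, since otherwise their ends would lie in it.

These segments meet $T$ only at their ends, so attaching them gives an in-tree. Vertices of $Y\setminus X$ become tips, and vertices of $Y\cap X$ keep their status. So $Y$ is a frontier, contradicting the choice of $X$. This proves the claim.

Next, $|X|=m$. Suppose not, and let $x$ be the vertex of $X$ that is not a tip, or any vertex of $X$ if all are tips. By the claim, $x$ has an in-neighbour $y\in F$. We have $F(X+y)\subseteq F-y$. Adding the arc $y\to x$ to $T$ then makes $X+y$ a frontier, again a contradiction.

Attach the $m$ disjoint paths to $T$. The resulting in-tree $T'$ avoids $W$ and has a set $X_0\subseteq\partial W$ of $m-1=2\lambda+1$ tips. The root $r$ is not among them.

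*Step 3: shattering.* There is a path $P$ from $r$ to some $z\in W$ that meets $W$ only at $z$ and contains at most $\lambda$ vertices of $X_0$. If $r$ has an arc into $W$, use that arc. Otherwise, (4) shows that no single vertex outside $W+r$ separates $r$ from $W$. Menger's theorem, with $W$ contracted to one vertex, gives two internally disjoint paths, and one of them will do.

Let $X_1=X_0\setminus P$, so that $|X_1|\ge\lambda+1$, and let $Y\subseteq X_1$. The set $(T'\cup P)\setminus(X_1\setminus Y)$ is anchored at $z$, because we removed only tips outside $P$. Every vertex of $W\cup(X_1\setminus Y)$ is reachable from $z$ within that set. These two sets share only $z$.

An in-tree on the first set and an out-tree on the second form a DAG in which $Y$ consists of ancestors of $z$ and $X_1\setminus Y$ of descendants. So $X_1$ is shattered at $z$, contradicting the definition of $\lambda$. ∎

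**Ranks and pivots.** Rank the vertices of each strong component of $H$ as follows. A singleton gets rank 1. Otherwise take a smallest blocking set $Z$ and give its vertices the distinct ranks $1,\dots,|Z|$. Rank the strong components of the remainder recursively, and add $|Z|$ to their ranks.

By Lemma 5, all ranks are at most $D+1$, and exhaustive search finds them in time $d^{O(\lambda)}$. By induction, every strong set $U$ has a unique vertex of least rank, which we call its *pivot*. If $|U|\ge2$, the pivot has rank at most $D$.

### C.2 One Order for Each DAG

Start with the ordered list of strong components of $H$. A *step* $(U,K)$ takes a set $U$ in the list, with $|U|\ge2$ and pivot $z$, and chooses a $z$-cone $K$ of $U$. It replaces $U$ by the ordered strong components of $U\setminus K$, then $\{z\}$, then the ordered strong components of $K-z$.

A *plan* is a set of steps that reduces the list to singletons, and so to an order of $V$. A DAG $G$ *follows* the plan if this order is topological for $G$ and, for every step $(U,K)$ with pivot $z$,
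$$\text{every vertex of $\partial K$ has a path to $z$ in $G[(U\setminus K)+z]$.}\tag{5}$$

**Lemma 6.** *Every $G\in\mathcal G$ follows exactly one plan.*

*Proof.* For existence, choose $K=K_U(G,z)$ at each step. Then $\partial K$ consists of ancestors of $z$ in $G[U]$, and $K$ contains no such ancestor. This gives (5). An arc of $G$ from $K$ to $\partial K+z$ would close a cycle or make a vertex of $K-z$ an ancestor of $z$. So there is no such arc, and each step keeps the list consistent with $G$.

For uniqueness, suppose $G$ follows a plan containing $(U,K)$. All ancestors of $z$ in $G[U]$ precede $z$, so they avoid $K$. Hence $K\subseteq K_U(G,z)$. By (5), $\partial K$ consists of such ancestors, so $K_U(G,z)\subseteq K$. ∎

### C.3 Checking a Plan with Few States

We describe a nondeterministic machine that generates a plan and reads the parent sets from the last vertex to the first.

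The machine keeps the list of unread sets. While the last set has more than one vertex, it guesses a step for that set. When the last set is $\{v\}$, it removes it and reads $G_v$. It requires $G_v\subseteq S\cap C_v$, where $S$ is the union of the remaining list. Complete sequences of guesses correspond bijectively to plans.

**Branches.** Just before $G_v$ is read, the *branch* consists of $v$ and the steps $(U,K)$ with $v\in U$. Every other set expanded so far lies entirely after $v$. So the branch determines the remaining list, and with the next guesses it determines the next branch.

The sets on a branch are nested and their pivots have strictly increasing ranks, so there are at most $D$ of them. Each is determined by $v$ and the preceding steps. Hence there are at most $dN^D$ branches.

**Checking (5).** Fix a step $(U,K)$ with pivot $z$, and put $A=U\setminus K$. The machine reads $A$ immediately after $z$. For $Q\subseteq A$, let $\rho(Q)$ be the set reachable from $\partial K\cap Q$ in $H[Q]$. For $Q'\subseteq Q$ we have
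$$\rho(Q')=\rho(\rho(Q)\cap Q'),\tag{6}$$
because every path that starts in $\partial K$ and stays in $Q'$ also stays in $\rho(Q)$.

Just before a vertex $v\in A$ is read, let $A_v$ be the unread part of $A$, including $v$. Let $G^*$ consist of the arcs of $G[A+z]$ whose heads have been read. Call a vertex of $A_v$ *marked* if it is an ancestor of $z$ in $G^*$, and let $Q$ be the set of unmarked vertices of $A_v$. The machine stores only
$$E=\rho(Q).$$

On reading $G_z$, it sets $E=\rho(A\setminus G_z)$. On reading $G_v$ for $v\in A$, it acts as follows.

1. If $v\in E\cap\partial K$, it rejects.
2. If $v\in E\setminus\partial K$, it replaces $E$ by $\rho(E-v)$.
3. If $v\notin E$, it replaces $E$ by $\rho(E\setminus G_v)$.

It discards $E$ once all of $A$ has been read.

These updates maintain $E=\rho(Q)$. If $v$ is marked, then $v\notin E$ and the new unmarked set is $Q\setminus G_v$, so (6) gives rule 3. If $v$ is unmarked, the new unmarked set is $Q-v$, and for $v\in E$ equation (6) gives rule 2. If $v$ is unmarked and outside $E$, it has no in-neighbour in $E$. Then $G_v\cap E=\emptyset$, and rule 3 correctly leaves $E$ unchanged.

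All descendants of $v$ are read before $v$. So, when $v$ is read, it is marked exactly if it has a path to $z$ in $G[A+z]$. A vertex of $\partial K\cap A_v$ is unmarked exactly if it lies in $E$. Rule 1 therefore rejects precisely the violations of (5).

**Counting states.** Given the branch, $E$ takes at most $N$ values. To see this, let $K^*=K_U(G^*,z)$. The ancestors of $z$ in $G^*$ lie in $A$, so $K\subseteq K^*$. Every vertex of $E$ is reached from $K$ through unmarked vertices, and $K^*$ contains no marked vertex. Hence
$$E\subseteq K^*\cap A_v\subseteq Q.$$
Applying $\rho$ gives $E=\rho(K^*\cap A_v)$. The branch determines $A_v$, so $E$ is determined by the cone $K^*$.

A *state* is a branch together with one set $E$ for each of its steps with $v\in U\setminus K$. There are at most $dN^{2D}$ reachable states. By Lemma 6, every $G\in\mathcal G$ has exactly one accepting run, and no other graph has any.

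### C.4 Proof of Proposition 3

We first build an unnormalized circuit. For a reachable state $s$ with current vertex $v$ and remaining set $S$, create a node labelled $(\emptyset,S+v)$.

If $S=\emptyset$, this node is a leaf. It gives weight $w_v(\emptyset)$ to the empty parent set if the machine accepts, and weight zero otherwise.

If $S\neq\emptyset$, it is a sum node with one product child for each successor state $s'$. The first child of the product is the node of $s'$, which is labelled $(\emptyset,S)$. The second is a leaf labelled $(S,\{v\})$ with weights
$$w_v(G_v)\cdot\mathbf 1[\text{reading $G_v$ can take $s$ to $s'$}].$$

Merge the sum nodes of the initial states into one root. Choices of children now correspond to runs of the machine. Each $G\in\mathcal G$ therefore receives weight $\prod_iw_i(G_i)$ from its unique accepting run, and every other graph receives zero.

Compute the total mass of each node from the leaves upward, and delete nodes of mass zero. Normalize each leaf, and weight the children of each sum node in proportion to their masses. The result is an OrderSPN with $q=\pi$.

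Each pair $(s,s')$ contributes at most three edges, so the size is at most $3d^2N^{4D}$. Trying each listed parent set on each pair of states gives the stated running time.

For the tree-shaped version, add a final accepting state. Represent the runs between two states by a sum, over the state at the middle position, of the product of the two halves. Label this node by the vertices unread at the later state and the vertices read in between. Consecutive states give leaves as above, and the root also sums over the initial state. The tree has at most $d\,(dN^{2D})^{\lceil\log_2d\rceil+1}=d^{O(\lambda^2\log^2d)}$ leaves, and it is normalized in the same way. ∎

## D Proofs of the Approximation Bounds

### D.1 Proof of Proposition 4

**Construction.** Put $\ell=3^h$. Take the complete ternary tree of height $h$, directed away from its root, and call its vertices *hubs*. For each tree arc $u\to v$, add $k$ *return paths* from $v$ to $u$, each with $\ell$ arcs and new interior vertices. A tree arc and its return paths form a *gadget*.

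The underlying graph has treewidth two, and $d\le3^{h+1}k\ell\le3^{3h+1}$. Every cycle of $H$ consists of a tree arc and one of its return paths.

**Dimension.** Choose one interior vertex on each return path of the arc $u\to v$. Each can be made an ancestor of $u$ using the rest of its path, or a descendant using $u\to v$ and the start of its path. So $\lambda\ge k$.

Conversely, let $X$ be shattered at $z$, and let $\Theta$ be the union of the at most four gadgets containing $z$. Map each $x\in X\cap\Theta$ to itself, and each other $x\in X$ to the hub of $\Theta$ that separates it from $z$. Whenever $x$ is an ancestor or a descendant of $z$, so is its image. The map is therefore injective, and its image is shattered.

Suppose $x$ precedes $y$ in the interior of a return path, both differ from $z$, and $z$ is not between them. If $x$ is an ancestor of $z$, then so is $y$. The image thus contains at most one interior vertex of each return path, or two if $z$ is interior to that path. If $z$ is a hub, this gives $|X|\le4k+4$. Otherwise it gives $|X|\le k+3$.

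**Posterior.** Let $w_i(G_i)=\ell^{|G_i|}$, except that the score is zero if $i$ is a non-root hub and $G_i$ omits its tree parent.

Under $\pi$, all tree arcs are present and the return paths are independent. On each return path, arcs are absent independently with probability $1/(\ell+1)$, conditioned on at least one being absent. A given return arc is thus absent with probability
$$\frac{1/(\ell+1)}{1-(\ell/(\ell+1))^\ell}\le\frac2\ell.$$

**A large cut.** Every order has a prefix that cuts at least $h$ edges of the tree. This is clear for height one. For larger heights, induction gives each of the three subtrees of the root a prefix cutting at least $h-1\ge1$ of its edges.

Number the subtrees so that these prefixes satisfy $S^1\subseteq S^2\subseteq S^3$. Then $S^2$ contains a vertex of the first subtree and omits a vertex of the third. It cuts an edge on the undirected tree path between these two vertices. That edge lies outside the second subtree, so $S^2$ cuts at least $h$ edges.

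**Counting leaves.** Suppose $\pi(G)>0$ and $q(G)>0$. By Lemma 1, some leaf $(S,\{i\})$ has $S$ ancestral in $G$ and cutting at least $h$ tree arcs. Each such arc $u\to v$ has $u\in S$ and $v\notin S$.

Fix a set $S$ with $h$ such arcs. Each of their $kh$ return paths has a first arc entering $S$, and all these arcs must be absent for $S$ to be ancestral. This has probability at most $(2/\ell)^{kh}$. A union bound over the $M$ leaves completes the proof. ∎

### D.2 Proof of Proposition 5

Take the *spine*
$$a_1\to\dots\to a_k\to b_k\to\dots\to b_1,$$
and add the *rungs* $b_i\to x_i\to a_i$ for $i=1,\dots,k$. Every in-degree is at most two. The underlying graph is a ladder with subdivided rungs and the extra edge $a_kb_k$, so it has treewidth two. Give a parent set score zero if it omits the vertex's predecessor on the spine, and score one otherwise.

A graph containing the spine is acyclic exactly when no rung has both of its arcs. Under $\pi$, the rungs are therefore independent and uniform on three states: no arc, only $x_i\to a_i$, or only $b_i\to x_i$. Rung $i$ involves only the parent sets of $a_i$ and $x_i$. So $\pi$ is a product of $k$ three-term mixtures and $k$ point masses, which is an SPN of size $O(d)$.

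Suppose $\pi(G)>0$ and $q(G)>0$. By Lemma 1, there is a leaf $(S,\{b_k\})$ such that $S$ is ancestral in $G$, contains every $a_i$, and contains no $b_i$.

Fix a set $S$ containing every $a_i$ and no $b_i$. Requiring it to be ancestral forbids one state of each rung: $b_i\to x_i$ if $x_i\in S$, and $x_i\to a_i$ otherwise. Under $\pi$, all forbidden states are avoided with probability $(2/3)^k$. A union bound over the leaves gives the first inequality.

For the second, note that $\pi_{\rm ord}$ is the graph marginal of the uniform distribution on pairs $(\sigma,G)$ in which $\pi(G)>0$ and $\sigma$ is topological for $G$. Condition on the states of all rungs except rung $i$, and on the relative order of all vertices except $x_i$.

There are $d$ positions for $x_i$. Each permits at most two states, because $a_i$ precedes $b_i$. This leaves at most $6k$ equally likely outcomes. At least $i$ positions come before $a_i$, and at least $i$ come after $b_i$. The forbidden state therefore has conditional probability at least $i/(6k)$.

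By averaging, the same bound holds given only the states of rungs $1,\dots,i-1$. All forbidden states are thus avoided with probability at most
$$\prod_{i=1}^k\Bigl(1-\frac{i}{6k}\Bigr)\le e^{-k/12}.$$
A union bound over the leaves gives the second inequality. ∎
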